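# The Nyquist Limit for Spectral Lines in Long, Periodically Gapped Time Series

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine the bandwidth up to which $N$ periodically gapped samples identify every sum of $N/2$ complex spectral lines, in the limit of long records. With regular sampling, this bandwidth equals the sampling rate.

For any periodic sampling scheme and any bandwidth below *half* the mean sampling rate, every $N\times N$ matrix of distinct sampled cisoids in the band is shown to be nonsingular once $N$ is large enough. No frequency grid or separation is assumed, and bounded damping is allowed.

Conversely, if the shortest period of the scheme contains at least three samples, singular matrices occur at a bandwidth that exceeds this limit by a factor $1+O(\log N/N)$. Their cisoids are undamped when the sampling instants are symmetric about their midpoint. Otherwise, one cisoid is allowed a damping that tends to zero. In particular, with $m\ge3$ equally spaced samples per night and a daily gap of any positive length, the limiting bandwidth is exactly $m/2$ cycles per day. The required record length is not made explicit.

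*Index Terms*—Identifiability, irregular sampling, Nyquist frequency, sparse representations, spectral analysis.

## I. INTRODUCTION

THE estimation of spectral lines rests on an algebraic property of the sampled cisoids. If any $N$ of them are linearly independent, then $N$ samples determine any sum of at most $N/2$ lines. This is the *Unique Representation Property* (URP) of [2]. For regular sampling with step $T_s$, it holds in every band of width $B<1/T_s$, since the matrices involved are of Vandermonde type.

Ground-based astronomical data are interrupted every day. Motivated by such data, Bourguignon, Carfantan and Idier [1] studied the $\ell^1$-penalized estimation of spectral lines, and derived the uniqueness of sparse minimizers from the URP. For irregular sampling they proved a generic statement: on a given frequency grid, the URP fails only for isolated values of the maximum frequency. This does not locate the exceptional values, and it says nothing about frequencies off the grid. Which bandwidth replaces the Nyquist limit therefore remained open.

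Several neighboring results are known. A single line can be identified far beyond the mean sampling rate [3]. Band-limited signals can be reconstructed from periodic nonuniform samples up to the mean rate, exactly as from regular ones [4]. A nonzero sum of $n$ cisoids in a band of width $B$ has at most $n-1+BT$ zeros in an interval of length $T$ [5], [6]. With mean spacing $T_s$, this guarantees about $(1-BT_s)N/2$ lines, which falls short of the URP. Novak's nonvanishing theorem for the Harish-Chandra–Itzykson–Zuber integral [7] gives the URP for arbitrary instants when $BT_s$ is below an unspecified constant, which is less than $0.05$. Singular values of nonuniform Fourier matrices are estimated through periodic sampling in [8].

This paper finds the limit for periodic schemes and long records.

- The URP holds below half the mean rate, whatever the length and the arrangement of the gaps within a period. Near this bandwidth, zero counting guarantees only about $N/4$ lines, whereas $N/2$ are obtained here.
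- Half the mean rate cannot be exceeded, under the conditions of Theorem 2. The limit is thus discontinuous: an arbitrarily small periodic jitter can divide it by two.

The proof uses a recurrence that the periodicity of the sampling induces in the *frequency* variable. The functions involved are Hermite–Padé forms for binomial functions, which go back to Mahler [9]. Interpolation with varying nodes has been treated as a jump problem in [10], and the smoothing of jumps used below is borrowed from the $\bar\partial$ method [11].

Section II states the results. Section III establishes a compactness lemma. Sections IV and V apply it below and above the limit.

## II. STATEMENT AND MAIN RESULTS

### A. Sampling Model

An increasing sequence $(t_n)$ is a *periodic scheme* with $m$ samples per period and mean spacing $T_s$ if $t_{n+m}=t_n+mT_s$ for all $n$. We take $m$ minimal, so that $m=1$ is regular sampling. Given $N$ consecutive instants, labeled $t_0,\dots,t_{N-1}$, consider

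$$\mathbf U=\{\exp(w_kt_n)\}_{n=0,\dots,N-1,\ k=1,\dots,N},\qquad w_k=\alpha_k+j2\pi f_k, \tag{1}$$

where the $w_k$ are distinct. Here $f_k$ is a frequency and $\alpha_k$ a damping. The instants are *symmetric* if $t_n+t_{N-1-n}$ does not depend on $n$.

### B. The Limit

**Theorem 1:** Fix a periodic scheme, $B<1/(2T_s)$ and $A\ge0$. There is $N_0$, depending on these data, such that for $N\ge N_0$ the matrix $\mathbf U$ is nonsingular whenever the $f_k$ lie in an interval of length $B$ and all $|\alpha_k|\le A$.

**Theorem 2:** Fix a periodic scheme with $m\ge3$. For every large $N$, there is a singular matrix $\mathbf U$ whose frequencies lie in an interval of length

$$\frac{1+O(\log N/N)}{2T_s},$$

with $\alpha_1=\dots=\alpha_{N-1}=0$ and $\alpha_N\to0$ as $N\to\infty$. If the $N$ instants are symmetric, one can take $\alpha_N=0$.

### C. Consequences

Let $B_N$ be the supremum of the bandwidths $B$ such that $\mathbf U$ is nonsingular for all undamped lines in a band of width $B$. For even $N$, this is the limit for identifying every sum of $N/2$ complex lines. Indeed, a linear relation among $N$ cisoids splits into two such sums with the same samples.

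**Property 1:** Suppose that $m\ge3$ equally spaced samples are taken at the same times every night, and that the daily gap is longer than their spacing. For records made of whole nights, $B_N$ tends to $m/2$ cycles per day.

*Proof:* The instants are symmetric and the shortest period contains $m$ samples. Apply both theorems. ∎

Without the gap, the value would be $m$. The excess of the gap over the spacing may be arbitrarily small.

The dictionary of [1] uses a grid in $[-f_{\max},f_{\max}]$. If $f_{\max}<1/(4T_s)$ and $N\ge N_0$, Theorem 1 gives its URP for all grid steps at once. By [1, Property 2], the $\ell^1$-penalized criterion then has at most one minimizer with at most $N/2$ nonzero components, for any data.

The theorems also settle the constant in an elementary criterion for aperiodic sampling.

**Property 2:** For arbitrary instants and any $N$, $\mathbf U$ is nonsingular if the $f_k$ lie in an interval of length $B$ with $B\max_n(t_{n+1}-t_n)<1/2$. The constant $1/2$ cannot be increased, even for undamped lines.

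*Proof:* The first assertion follows from the classical zero-counting method of [5], [6]; see Appendix II. For the second, apply Theorem 2 to whole periods of the scheme $\{\eta,1,2-\eta\}+3\mathbb Z$, and let $\eta>0$ be small. ∎

## III. A GLUING PROBLEM IN THE FREQUENCY PLANE

### A. Normalization and Recurrence

Shifting time or frequency multiplies the columns or rows of $\mathbf U$ by nonzero constants. We may therefore assume that $m\ge2$, $T_s=1$ and

$$\sum_{n=0}^{m-1}(t_n-n)=0. \tag{2}$$

The reversed instants $N-1-t_{N-1-n}$ also form a periodic scheme satisfying (2). Only finitely many patterns occur as $N$ and the starting sample vary, so they may be fixed along a subsequence.

Write $w=v+j\varphi$, and let $\mathcal V_N$ be the span of the functions $e^{t_nw}$, $0\le n<N$. The matrix $\mathbf U$ is singular if and only if some nonzero $G\in\mathcal V_N$ vanishes at $w_1,\dots,w_N$.

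By (2), there are coefficients $a_l$ such that

$$\prod_{n=0}^{m-1}\bigl(1-e^{j2\pi t_n/m}X\bigr)=1-\sum_{l=1}^{m-1}a_lX^l-X^m. \tag{3}$$

Put $\Delta_l=2\pi l/m$. Substituting the shift $w\mapsto w-j\Delta_1$ for $X$ gives an operator that annihilates every $e^{t_nw}$. Hence every $G\in\mathcal V_N$ satisfies

$$G(w)-G(w-j2\pi)=\sum_{l=1}^{m-1}a_l\,G(w-j\Delta_l).$$

Let $G\ne0$ vanish at $N-1$ distinct points $w_k$, and set

$$P(w)=\prod_{k=1}^{N-1}(1-e^{w-w_k}),\qquad f=G/P.$$

Since $P$ has period $j2\pi$,

$$J(w):=f(w)-f(w-j2\pi)=\sum_{l=1}^{m-1}a_l\,f(w-j\Delta_l)\,\frac{P(w-j\Delta_l)}{P(w)}. \tag{4}$$

Thus $f$ is almost periodic across any curve on which $|P|$ dominates its shifts.

### B. Gluing Along a Seam

Consider a sequence of such pairs $(G,P)$ with $N\to\infty$, omitting the index $N$. The letters $c,C$ denote positive constants independent of $N$.

Let $\gamma(v)$ be a real function, bounded and Lipschitz uniformly in $N$. Fix $0<\delta<\pi/(2m)$ and $v_0\ge0$. Define the *seam* and the *core* by

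$$\Sigma=\{|\varphi-\gamma(v)|\le\delta\},\qquad \Omega_0=\{\gamma(v)-2\pi+\delta<\varphi<\gamma(v)-\delta\},$$

and let $\Omega=\Omega_0\cup\Sigma\cup(\Sigma-j2\pi)$. For $w\in\Sigma$, all the points $w-j\Delta_l$ in (4) lie in the core. We make three assumptions.

**(H1)** The $w_k$ lie in the core and have uniformly bounded real parts. Consequently $f$ is holomorphic on $\Omega$.

**(H2)** For $w\in\Sigma$ with $|v|\ge v_0$, and every $l$ with $a_l\ne0$,

$$|P(w-j\Delta_l)|\le\exp(-cNe^{-|v|})\,|P(w)|.$$

If $v_0=0$, let $D$ be empty. If $v_0>0$, let $D$ be the open disc of radius $3v_0$ centered at $j\gamma(0)$. We then require that $D$ contain $\Sigma\cap\{|v|\le v_0\}$ and that, modulo $j2\pi$, it avoid all the sets $\Sigma-j\Delta_l$, $1\le l<m$.

**(H3)** The limits $c_\pm=\lim N^{-1}\sum_ke^{\pm w_k}$ exist and are nonzero. Moreover, $c_\pm e^{\mp j\gamma(v)}\to-|c_\pm|$ when $v=\pm\log N+O(1)$.

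Choose a smooth function $\chi_0$ that decreases from $1$ to $0$ on $[-\delta,\delta]$, and put $\chi(w)=\chi_0(\varphi-\gamma(v))$. Define

$$F=f\ \text{ on }\Omega_0,\qquad F=f-(1-\chi)J\ \text{ on }\Sigma.$$

Then $F$ extends to a locally Lipschitz function on the cylinder $\mathbb C/j2\pi\mathbb Z$. It satisfies $\bar\partial F=J\,\bar\partial\chi$ on the seam and is holomorphic elsewhere.

Let $M(v)$ be the maximum of $|F|$ on the circle of abscissa $v$, with $D$ removed. By (4) and (H2),

$$|\bar\partial F(w)|\le C\exp(-cNe^{-|v|})\,M(v)\qquad(|v|\ge v_0), \tag{5}$$

and $|f|\le CM(v)$ on $\Omega$ when $|v|\ge3v_0$. We scale $G$ so that

$$\max_{|v|\le\log N}e^{-|v|/2}M(v)=1. \tag{6}$$

### C. Compactness

Estimate (5) is useless near $|v|=\log N$. The following Liouville property controls these regions.

**Lemma 1:** Let $H(s)=\sum_{n=0}^{m-1}s^{t_n}E_n(s^m)$, with $E_n$ entire. Suppose that for some $\eta>0$,

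$$|H(s)|\le C|s|^{-1/2}|e^{-s}|$$

for all large $|s|$ with $|\arg s|\le\pi+\eta$. Then $H=0$.

*Proof:* See Appendix I. ∎

**Lemma 2:** Under (H1)–(H3), there is a constant $V$ such that, for large $N$, the maximum in (6) is attained in $|v|\le V$.

*Proof:* We first show that, for every fixed $R$,

$$e^{-|v|/2}M(v)\to0\quad\text{uniformly for }\log N-R\le|v|\le\log N. \tag{7}$$

Replacing $G(w)$ by $e^{(N-1)w}G(-w)$ reverses the instants and replaces $f(w)$ by a constant multiple of $f(-w)$. It is therefore enough to treat $v<0$.

Put $s=Ne^w$ and $H_N(s)=N^{-1/2}G(w)$. Then $P\to e^{-c_-s}$ locally uniformly in $s$. By (6),

$$|H_N(s)|\le C|s|^{-1/2}|P|$$

for $w\in\Omega$ and $|s|$ in any bounded subset of $[1,\infty)$, once $N$ is large.

Write $H_N(s)=\sum_{n<m}s^{t_n}E_{n,N}(s^m)$, where the $E_{n,N}$ are polynomials. The $m$ terms are recovered from the values of $H_N$ at $m$ consecutive rotations of $s$ by $2\pi/m$, through a fixed invertible Vandermonde matrix. Since $\Omega$ covers more than a full turn, the $E_{n,N}$ are bounded on every circle $|s^m|=r\ge1$. A subsequence thus converges to entire functions.

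If (7) failed, we could choose this subsequence so that the limit of $H_N$ is nonzero. By (H3), after the change of variable $s\mapsto c_-s$, the limit satisfies the bound of Lemma 1 with $\eta=\delta/2$. This contradiction proves (7).

Now put $V_0=3v_0+1$. Apply the Cauchy–Pompeiu formula on $V_0\le v\le\log N$ with the periodic kernel $e^w/(e^{w'}-e^w)$. We have

$$e^{(v'-v)/2}\left|\frac{e^w}{e^{w'}-e^w}\right|=\frac1{2\,|\sinh((w'-w)/2)|},$$

which is integrable on the cylinder and decays like $e^{-|v-v'|/2}$.

Take $V_0+R\le v\le\log N-R$. In the area integral, separate the part $v'\le\log N-R/2$ from the rest. Then (5) and (6) give

$$e^{-v/2}M(v)\le Ce^{-R/4}+C\exp(-ce^{R/2}).$$

The same holds for negative $v$ by reflection. Fix $R$ so that the right side is below $1/2$. Together with (7), this proves the lemma with $V=V_0+R$. ∎

## IV. UNIQUENESS BELOW HALF THE MEAN RATE

Center the band, put $\theta=2\pi B<\pi$, and let $\mathcal K=\{|v|\le A,\ |\varphi|\le\theta/2\}$.

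### A. Choice of the Seam

**Lemma 3:** Let $w_1,\dots,w_{N-1}\in\mathcal K$, and let $\gamma(v)$ maximize $\varphi\mapsto|P(v+j\varphi)|$. Modulo $2\pi$, this maximizer is unique and lies in $[\pi-\theta/2,\pi+\theta/2]$. It is uniformly Lipschitz, and (H1), (H2) hold with $v_0=0$ and a small fixed $\delta$.

*Proof:* Put $u=\log|P|$ and $\rho=e^{-|v|}$. Write $w_k=v_k+j\varphi_k$ and $\rho_k=e^{-|v-v_k|}$, so that $c\rho\le\rho_k\le C\rho$. Up to a function of $v$,

$$2u=\sum_k\log\bigl(1+\rho_k^2-2\rho_k\langle\boldsymbol p,\boldsymbol n_k\rangle\bigr),$$

where $\boldsymbol p=(\cos\varphi,\sin\varphi)$ and $\boldsymbol n_k=(\cos\varphi_k,\sin\varphi_k)$.

The right side is a concave function of $\boldsymbol p$ on the closed unit disc. Its gradient is a positive combination of the vectors $-\boldsymbol n_k$. *Because $\theta<\pi$*, the first component of this gradient is at most $-cN\rho$.

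The maximum over the disc is therefore attained at a boundary point $\boldsymbol p_*$. There the gradient equals $\lambda\boldsymbol p_*$ with $\lambda\ge cN\rho$. This locates $\gamma$, and concavity gives

$$u(v,\varphi)\le u(v,\gamma(v))-cN\rho\,\bigl(1-\cos(\varphi-\gamma(v))\bigr). \tag{8}$$

The region $|\varphi-\pi|\le\theta/2+(\pi-\theta)/2$ stays at a fixed distance from the zeros of $P$. Hence, in this region,

$$|\partial_\varphi u|+|\partial_v\partial_\varphi u|\le CN\rho. \tag{9}$$

For $|v-v'|\le1$, add (8) at $(v,\gamma(v'))$ and at $(v',\gamma(v))$. With (9), this gives

$$c\,|\gamma(v)-\gamma(v')|^2\le C\,|v-v'|\,|\gamma(v)-\gamma(v')|,$$

so $\gamma$ is Lipschitz.

Take $\delta<(\pi-\theta)/2$, so that $\mathcal K$ lies in the core. On the seam, (9) gives $u\ge u(v,\gamma)-CN\rho\delta$. The shifted points are at angular distance at least $\pi/m$ from $\gamma$. Hence (8) yields (H2) for small $\delta$. ∎

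### B. Proof of Theorem 1

Suppose that for infinitely many $N$ some nonzero $G\in\mathcal V_N$ has $N$ distinct zeros in $\mathcal K$. Build $P$ from $N-1$ of them, and use the seam of Lemma 3.

Along a subsequence the limits $c_\pm$ exist. They are nonzero, since $\operatorname{Re}e^{\pm w_k}\ge e^{-A}\cos(\theta/2)$. In the variable $s=Ne^w$ we have $P\to e^{-c_-s}$, whose modulus on a circle is largest exactly where $c_-s<0$. The same argument applies at the other end. Thus (H3) holds.

By (5) and (6), the functions $F$ are locally bounded, and $\bar\partial F\to0$ locally uniformly. By the Cauchy–Pompeiu formula, a subsequence converges locally uniformly to a holomorphic function $F_\infty$ on the cylinder, with $|F_\infty|\le e^{|v|/2}$.

As a function of $z=e^w$, $F_\infty$ has removable singularities at $0$ and $\infty$, so it is constant. By Lemma 2, this constant is nonzero. But $F=f$ on $\mathcal K$, and $f$ vanishes at the remaining zero $w_N\in\mathcal K$. This is a contradiction. ∎

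## V. LOSS OF UNIQUENESS ABOVE HALF THE MEAN RATE

We place two clusters of frequencies slightly more than $\pi$ apart. Their sizes are tuned so that (H2) fails near exactly one point of the seam. This creates a pole in the limit, and hence an additional zero.

### A. Two Clusters of Lines

The roots of (3) have modulus one, so $|a_l|=|a_{m-l}|$. If $a_l=0$ for all $l<m/2$, then (3) is either $1-X^m$ or a polynomial in $X^{m/2}$. In both cases the scheme has a period of at most two samples, which is excluded.

Let $l_0$ be the smallest index with $a_{l_0}\neq0$, and put $\Delta=\Delta_{l_0}<\pi$. Every shift that occurs in (4) lies in $[\Delta,2\pi-\Delta]$. Set

$$\kappa=\sin^2(\Delta/4),\quad \beta=1-2\kappa=\cos(\Delta/2),\quad n_2=\lfloor\kappa N\rfloor,\quad n_1=N-1-n_2.$$

Define $\epsilon>0$ by

$$\left(\frac{\sin(\Delta/4+\epsilon/2)}{\sin(\Delta/4-\epsilon/2)}\right)^{n_2}=N^{1/2}, \tag{10}$$

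so that $\epsilon=O(\log N/N)$.

Choose $n_1$ distinct points $w_k$ in $j[0,N^{-2}]$ and $n_2$ distinct points in $j[\pi+\epsilon-N^{-2},\pi+\epsilon]$. By dimension, some nonzero $G\in\mathcal V_N$ vanishes at all of them. Put

$$w_*=j(\pi+\Delta/2),\qquad w_\circ=w_*-j\Delta=j(\pi-\Delta/2).$$

We shall prove that, for large $N$, $G$ has exactly one zero in a small fixed disc about $w_\circ$, and that this zero tends to $w_\circ$. It suffices to prove this along a subsequence of any given sequence.

### B. Choice of the Seam

*1) Near $w_*$:* Write $w=w_*+\xi$ and $Q(\xi)=P(w-j\Delta)/P(w)$. Put $x=\tanh(\xi/2)$ and $\tau=\tan(\Delta/4)<1$. If the clusters were exactly at $0$ and $j\pi$, then $Q$ would be a unimodular constant times

$$\left(\frac{1-j\tau x}{1+j\tau x}\right)^{n_1}\left(\frac{1+jx/\tau}{1-jx/\tau}\right)^{n_2}.$$

Up to $O(|x|)$, the logarithm of this product is

$$2jN\bigl[\kappa\arctan(x/\tau)-(1-\kappa)\arctan(\tau x)\bigr].$$

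The linear term vanishes because $\kappa/\tau=(1-\kappa)\tau$. The cubic term is $-\tfrac23jN(\kappa/\tau)(\tau^{-2}-\tau^2)x^3$. Restoring $\epsilon$ and using (10), we obtain, for $|\xi|$ small,

$$Q(\xi)=\varpi N^{1/2}\exp\bigl(-jbN\xi^3+O(N|\xi|^5+|\xi|\log N)+o(1)\bigr), \tag{11}$$

where $|\varpi|=1$ and $b>0$ is fixed.

For a small fixed $v_0$, let $\Gamma$ be the wedge $\xi=v-j|v|/\sqrt3$, $|v|\le v_0$. On it, $-j\xi^3=-|\xi|^3$. Rescale $\xi$ by $N^{-1/3}$. The two half-lines contribute in proportion to $e^{-j\pi/6}-e^{-j5\pi/6}=\sqrt3$, so dominated convergence gives

$$\left|\int_\Gamma Q\,d\xi\right|\ge cN^{1/6},\qquad \int_\Gamma|Q|\,|\xi|\,|d\xi|\le CN^{-1/6}. \tag{12}$$

*2) Away from $w_*$:* Put $\psi=\varphi-\pi$ and $h=\cosh v$. Up to a function of $v$, the limit of $N^{-1}\log|P|$ is

$$U(v,\psi)=\tfrac12\bigl[(1-\kappa)\log(h+\cos\psi)+\kappa\log(h-\cos\psi)\bigr].$$

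Its derivative with respect to $q=\cos\psi$ is $(\beta h-q)/(2(h^2-q^2))$. Thus $U$ decreases with $|\psi|$ on $[\Delta/2,\pi]$.

If $|\psi|<\Delta/2$, each shift in (4) leads to an angle at distance at least $\Delta-|\psi|$ from $0$, modulo $2\pi$. It therefore lowers $U$ by at least

$$g(v,\psi)=\frac12\int_{\cos(\Delta-|\psi|)}^{\cos\psi}\frac{\beta h-q}{h^2-q^2}\,dq.$$

Let $\psi_1=\Delta/2-v_0/\sqrt3$, with $v_0$ so small that $\Delta-\psi_1<\pi/2$. The cubic expansion above gives $g(v_0,\psi_1)>0$.

The function $(\beta-r)/(1-r^2)$ decreases on $(0,1)$. Taking $r=q/h$ shows that $h\,g(v,\psi_1)$ increases with $h$. Moreover, when $\beta h\ge2$, we have $g(v,\psi)\ge c/h$ for all $0\le\psi\le\psi_1$.

Define the curve $\gamma$ as follows. It follows $w_*+\Gamma$ for $|v|\le v_0$. It then stays at $\psi=\psi_1$ until $\beta h\ge2$, returns linearly to $\psi=0$, and remains there.

Along this curve, $g\ge ce^{-|v|}$ for $|v|\ge v_0$. In the same range $|\partial_\psi g|\le Ce^{-|v|}$, and differences of $N^{-1}\log|P|$ at equal $v$ converge with error $o(e^{-|v|})$. Hence (H2) holds when $v_0$ and then $\delta<v_0/2$ are small enough. Condition (H1) is clear, and (H3) holds with $c_\pm=\beta$.

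Finally, near $w_*$ the terms of (4) with $l\ne l_0$ have exponentially small factors. Their shifts lead from $\psi=\Delta/2$ to angles strictly farther than $\Delta/2$ from $0$, where $U$ is strictly smaller.

### C. Proof of Theorem 2

Normalize $G$ by (6), and let

$$\Pi(w)=\frac1\pi\iint_{\Sigma\cap\{|v'|\le v_0\}}\frac{\bar\partial F(w')}{w-w'}\,dA(w').$$

By (5), $\bar\partial(F-\Pi)$ is exponentially small on $|w-w_*|\le4v_0$.

Now take $2v_0\le|w-w_*|\le4v_0$. Since $\bar\partial F=J\bar\partial\chi$, the value $\Pi(w)$ is an average of the integrals

$$\frac1{2\pi j}\int\frac{J(w')}{w-w'}\,dw'$$

over the translates of $w_*+\Gamma$ inside the seam. Each translate can be moved to $w_*+\Gamma$. The error comes from end segments at $|v'|=v_0$, where $J$ is exponentially small.

The functions $f$, and hence their derivatives, are uniformly bounded near $w_\circ$. From (4) and (12),

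$$\Pi(w)=\frac{r_N}{w-w_*}+o(1),\qquad r_N=\frac{a_{l_0}f(w_\circ)}{2\pi j}\int_\Gamma Q\,d\xi. \tag{13}$$

The integral of $F-\Pi$ around $\partial D$ tends to zero, and $F$ is bounded on $\partial D$. Thus $r_N$ is bounded. By (12),

$$f(w_\circ)=O(N^{-1/6}). \tag{14}$$

It also follows that $F-\Pi$ is bounded on $3v_0\le|w-w_*|\le4v_0$. By the Cauchy–Pompeiu formula it is bounded inside as well, and a subsequence converges uniformly near $\overline D$ to a holomorphic function.

Together with (5) and (13), this shows that a subsequence of $F$ converges uniformly on compact subsets of the cylinder minus $D$, including $\partial D$. The limit $F_\infty$ extends meromorphically, with at most a simple pole at $w_*$, and it is $O(e^{|v|/2})$ at both ends. It is therefore a rational function of $e^w$ of degree at most one.

By Lemma 2, $F_\infty$ is not identically zero. By (14), it vanishes at $w_\circ$, so this zero is simple. Hurwitz's theorem gives exactly one zero $w_N$ of $G$ near $w_\circ$, and $w_N\to w_\circ$.

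The points $w_1,\dots,w_N$ are distinct and their imaginary parts lie in $[0,\pi+\epsilon]$. The corresponding matrix $\mathbf U$ is singular, with bandwidth $(\pi+\epsilon)/(2\pi)$ and $\operatorname{Re}w_N\to0$.

Suppose finally that $t_n+t_{N-1-n}=\sigma$ for all $n$. Then

$$G^\star(w)=e^{\sigma w}\,\overline{G(-\bar w)}$$

belongs to $\mathcal V_N$ and vanishes at the prescribed points. Replacing $G$ by $G+G^\star$ or $j(G-G^\star)$, we may assume from the start that $G=G^\star\neq0$. The zeros of $G$ are then symmetric about the imaginary axis. The unique zero near $w_\circ$ lies on that axis, so $\alpha_N=0$. ∎

## VI. CONCLUSION

For long records, every periodic scheme has the URP below half its mean sampling rate. For symmetric records with at least three samples in the shortest period, this is the exact limit for undamped complex lines. It applies in particular to whole nights of equally spaced samples, and there it replaces the generic statement of [1] by a guarantee that is uniform over frequency grids.

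The results concern identifiability. They give no noise bound, and they do not assert that $\ell^1$ minimization finds the sparsest solution. The threshold $N_0$ comes from a compactness argument. The converse is not proved for $m=2$, for real-valued signals, or for strictly undamped lines with nonsymmetric instants.

## APPENDIX I
## PROOF OF LEMMA 1

Let $I$ be the set of indexes $n$ with $E_n\ne0$, and suppose that $p=|I|\ge1$. The functions $s^{t_n}E_n(s^m)$, $n\in I$, are multiplied by distinct constants when $s$ is rotated by $2\pi/m$. They are therefore linearly independent, and their Wronskian has the form

$$\mathcal W(s)=s^{\mu}E(s^m),\qquad \mu=\sum_{n\in I}t_n-\frac{p(p-1)}2,$$

with $E$ entire and nonzero.

By a Vandermonde change of basis, $\mathcal W$ is a nonzero constant times the Wronskian of the functions $H(se^{j\Delta_l})$, $l=0,\dots,p-1$. Choose

$$\arg s=\alpha-\pi(p-1)/m,\qquad|\alpha|\le\pi/m.$$

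As $\alpha$ varies, $s^m$ covers all directions, and the $p$ rotated points remain in $|\arg|\le\pi$. By Cauchy's estimates on unit discs, the derivatives of $H$ satisfy the assumed bound there. Hence, for large $|s|$,

$$|\mathcal W(s)|\le C|s|^{-p/2}\exp\left(-|s|\cos\alpha\,\frac{\sin(\pi p/m)}{\sin(\pi/m)}\right).$$

Since $\cos\alpha\ge0$, the function $E$ has polynomial growth, so it is a polynomial.

If $p<m$, it decays exponentially along the ray $\alpha=0$, and so it vanishes. If $p=m$, then $\mu=0$ by (2), so $E$ tends to zero at infinity and again vanishes. Both cases contradict $E\ne0$. ∎

## APPENDIX II
## PROOF OF THE FIRST ASSERTION OF PROPERTY 2

Put $g_n=t_{n+1}-t_n$, and choose $\theta>2\pi B$ with $\theta g_n\le\pi$ for all $n$. Suppose that $G=\sum_nd_ne^{t_nw}\neq0$ has $N$ zeros in $|\varphi|<\theta/2$. After small perturbations of the coefficients and of $\theta$, we may assume that all $d_n\ne0$ and that $G$ has no zero on the two boundary lines.

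On a line $\varphi=\text{const}$, apply Descartes' rule of signs to $\operatorname{Re}(e^{j\alpha}G)$ and average over $\alpha$. This bounds the total variation of $\arg G$ by the sum of the angles, taken in $[0,\pi]$, between consecutive coefficients $d_ne^{jt_n\varphi}$.

For a given $n$, the two angles on the lines $\varphi=\pm\theta/2$ add up to at most $2\pi-\theta g_n$, because $\theta g_n\le\pi$. The two ends of the strip contribute $\theta(t_{N-1}-t_0)$ to the increment of the argument. The argument principle gives

$$2\pi N\le\theta(t_{N-1}-t_0)+\sum_{n=0}^{N-2}(2\pi-\theta g_n)=2\pi(N-1),$$

which is impossible. ∎
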